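# How Many Scenarios Does Influence Maximization Need? Tight Bounds for the Two-Stage Stochastic Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two-stage stochastic program that maximizes influence over a finite sample of scenarios. We determine, up to logarithmic factors, how large the sample must be for the optimal solutions of this program to be near-optimal for the true diffusion. With $n$ nodes, $k$ seeds and fixed accuracy, the answer is $k+n^{1/2}$ for the linear threshold model and $k+n^{1/3}$ for the independent cascade model. Under a deadline of $\tau$ steps, the second term is replaced by its minimum with $\tau$. The best previous worst-case bound was $\min\{k\tau,n\}$. The square-root upper bound holds for every submodular threshold model. The proofs rest on two new tail inequalities that control the size of a cascade by the optimal influence per seed. We also show that, on too small a sample, the exact solution can be worse than the greedy solution by a factor almost linear in $n$.

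**Keywords:** social networks; independent cascade; linear threshold; sample average approximation; submodularity; percolation

## 1 Introduction

A viral marketing campaign chooses a few members of a social network as seeds, in the hope that their influence will spread widely. The spread is random and its expectation is hard to compute. Exact methods therefore draw a sample of scenarios and optimize the average spread over that sample. Their optimality certificates refer to the sample. Whether they say anything about the network depends on the number of scenarios, which also determines the size of the program to be solved.

### 1.1 Literature Review

Kempe et al. (2003) formulate influence maximization under the *independent cascade* and *linear threshold* models, and give a greedy $(1-1/e-\varepsilon)$-approximation. Mossel and Roch (2010) extend the guarantee to all threshold models with submodular threshold functions. Wu and Küçükyavuz (2015) seek optimal solutions. They write the sampled problem as a two-stage stochastic program and solve it with submodular optimality cuts, using 100 to 500 scenarios on their large networks. Güney et al. (2021) scale this approach further.

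The standard analysis of such a program combines a tail bound with a union bound over solutions (Kleywegt et al., 2002). A spread is at most $n$ and the optimum is at least $k$, so $O(\varepsilon^{-2}n\log n)$ scenarios suffice. Sadeh et al. (2020) prove a variance bound for diffusions of $\tau$ steps, and obtain $O(\varepsilon^{-2}k\tau\log n)$ for a median of averages. Spaeh et al. (2026) obtain the same bound for the plain average under independent cascade, with a saving when no single node is very influential. Without a deadline, neither result improves on the linear bound in the worst case.

Several of our tools come from probability theory.

- Aizenman and Newman (1984) bound the tail of a percolation cluster in terms of the largest expected cluster size. Up to constants, this is our Proposition 1 for independent cascade with $k=1$ and no deadline.
- Size-biasing along a line of descent follows Lyons et al. (1995).
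- Our auxiliary random seeds are the ghost field of Aizenman and Barsky (1987). Zhang (2026) uses random seeds algorithmically, to shorten the backward searches of Borgs et al. (2014).
- Hutchcroft (2020) combines a ghost field with the decision tree inequality of O'Donnell et al. (2005) to bound undirected cluster sizes. Section 4 builds on this idea and on a fluctuation argument of Newman (1986); see also Dewan and Muirhead (2023).

### 1.2 Our contributions

We determine the number of scenarios that the two-stage program needs in both fundamental models. The table omits logarithmic factors and fixes the accuracy.

| Model | No deadline | Deadline $\tau\ge2$ |
|---|---|---|
| Linear threshold | $k+n^{1/2}$ | $k+\min\{\tau,n^{1/2}\}$ |
| Independent cascade | $k+n^{1/3}$ | $k+\min\{\tau,n^{1/3}\}$ |

Each entry is both an upper and a lower bound. Thus the budget and the length of the diffusion contribute additively, and the two models have different exponents. The upper bounds hold on every directed network, for all seed sets simultaneously. Those in the first row hold for every submodular threshold model, including models with no live-arc representation.

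Earlier tail bounds are stated in terms of the largest influence of a single node, which can be comparable to the entire optimum. Our main step is to replace this quantity by the optimum divided by $k$.

### 1.3 Outline

Section 2 defines the sampled problem, states the two main theorems, and reduces the upper bound to a moment inequality. Section 3 proves this inequality for submodular threshold models. Section 4 sharpens it for independent cascade. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 The Sampled Problem of Wu and Küçükyavuz (2015)

Let $G=(V,A)$ be a directed network with $V=\{1,\dots,n\}$. Fix a budget $k$ and a deadline $\tau$, both in $\{1,\dots,n\}$. The choice $\tau=n$ means that there is no deadline. Any node may be a seed.

**Submodular threshold models.** Each node $v$ has a nondecreasing submodular function $f_v:2^V\to[0,1]$ with $f_v(\emptyset)=0$, and an independent threshold $\nu_v$, uniform on $(0,1]$. From a seed set $X$, the active sets evolve by
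$$I_0=X,\qquad I_{t+1}=I_t\cup\{v:f_v(I_t)\ge\nu_v\}.$$

**Triggering models.** Each node $v$ independently draws a set $T_v$ of in-neighbors, and the arcs from $T_v$ to $v$ are *live*. Here $I_t$ consists of the nodes within $t$ live arcs of $X$. Under independent cascade, each arc $(u,v)$ is live independently with probability $\pi_{uv}>0$. Under linear threshold, $v$ has at most one live incoming arc, which is $(u,v)$ with probability equal to its weight $w_{uv}$.

For fixed $X$, a triggering process has the same law as the submodular threshold process with $f_v(S)=\mathbb P(T_v\cap S\ne\emptyset)$. Indeed, in both processes, given the past, the inactive nodes are activated independently with probabilities $(f_v(I_t)-f_v(I_{t-1}))/(1-f_v(I_{t-1}))$, where $I_{-1}=\emptyset$.

A *scenario* $\omega$ is a live-arc graph in a triggering model, and a threshold vector otherwise. Write
$$\sigma_\omega(X)=|I_\tau|,\qquad \sigma(X)=\mathbb E\,\sigma_\omega(X),\qquad \mathrm{OPT}=\max_{|X|\le k}\sigma(X),\qquad \lambda=\mathrm{OPT}/k .$$
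Note that $\lambda\ge1$. For a sample $\Lambda$ of $N$ independent scenarios, the two-stage program is
$$\max_{|X|\le k}\ \hat\sigma(X),\qquad \hat\sigma(X)=\frac1N\sum_{\omega\in\Lambda}\sigma_\omega(X).\tag{1}$$

**Theorem 1.** *For a submodular threshold model or a triggering model, let*
$$d=\min\{\tau,\ \lambda,\ n/\lambda\}\le\min\{\tau,\sqrt n\}.$$
*For independent cascade, let $d$ be the smaller of this number and $n^{1/3}\ln^{4/3}(en)$. Let $\varepsilon,\delta\in(0,1)$ and*
$$N\ge \frac{960\,(k+d)}{\varepsilon^2}\Big(\ln\frac{en}{k}+\frac1k\ln\frac2\delta\Big).$$
*Then, with probability at least $1-\delta$,*
$$|\hat\sigma(X)-\sigma(X)|\le\varepsilon\,\mathrm{OPT}\qquad\text{for all }|X|\le k.\tag{2}$$

Under (2), every $\beta$-approximate solution of (1) has true influence at least $(\beta-2\varepsilon)\mathrm{OPT}$. Moreover, any upper bound $U$ on (1), such as the value of a master problem, certifies that $\mathrm{OPT}\le U/(1-\varepsilon)$.

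For the converse, fix one of the two fundamental models. Let $N^*(n,k,\tau)$ be the least $N_0$ with the following property: for every network on $n$ nodes and every $N\ge N_0$, with probability at least $2/3$, all optimal solutions of (1) have true influence at least $\mathrm{OPT}/2$.

**Theorem 2.** *Let $\tau\ge2$ and $12k\ln(10k)<n$. Then*
$$N^*=\Omega\big(k+\min\{\tau,n^{1/2}\}\big)\quad\text{for linear threshold,}$$
$$N^*=\Omega\big(k+\min\{\tau,n^{1/3}\}\big)\quad\text{for independent cascade.}$$
*For linear threshold with no deadline and $k$ at most a sufficiently small constant times $\sqrt n$, we have $N^*=\Theta(\sqrt n\log n)$.*

The next lemma reduces Theorem 1 to a statement about one seed set.

**Lemma 1.** *Let $B=30\lambda(k+d)$. The conclusion of Theorem 1 holds if*
$$\mathbb E\,\sigma_\omega(X)^p\le4\,\mathrm{OPT}\;p!\,B^{p-1}\qquad\text{for all }|X|\le k\text{ and all integers }p\ge2.\tag{3}$$

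*Proof.* Let $Z=\sigma_\omega(X)$. For $|s|\le1/(2B)$,
$$\ln\mathbb E\,e^{s(Z-\mathbb EZ)}\le\sum_{p\ge2}\frac{|s|^p\,\mathbb EZ^p}{p!}\le8\,\mathrm{OPT}\,Bs^2.$$
Apply Markov's inequality with $s=\pm\varepsilon/(16B)$. The inequality in (2) fails for $X$ with probability at most $2\exp(-N\varepsilon^2\mathrm{OPT}/(32B))$. There are at most $(en/k)^k$ seed sets, and a union bound completes the proof. ∎

## 3 A Moment Bound for Submodular Threshold Models

We show that weighting a cascade by its size has no more effect than seeding one additional path. We then add random seeds that make this path short.

For $x\in[0,1]^V$, let node $v$ be a seed when $\xi_v\le x_v$, where the $\xi_v$ are further independent uniform variables on $(0,1]$. Write $\mathbb E_x$ for the resulting expectation, and let
$$Z=|I_\tau|,\qquad \alpha_v(x)=\mathbb P_x(v\in I_\tau),\qquad F(x)=\mathbb E_xZ=\sum_v\alpha_v(x).$$
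We write $\|x\|=\sum_vx_v$, use $\vee$ for the coordinatewise maximum, and put $\rho_v(u\mid S)=f_v(S\cup\{u\})-f_v(S)$.

We use the inequality of Harris (1960). If $g$ is a nondecreasing and $h$ a nonincreasing bounded function of independent real random variables, then $\mathbb E[gh]\le\mathbb Eg\,\mathbb Eh$.

### 3.1 Lines of influence

Order the active nodes by activation time, breaking ties by index. Let $\mathrm{Pre}(u)$ be the set of nodes that strictly precede $u$. The *parent* of an active non-seed $v$ is the unique active node $u$ with
$$f_v(\mathrm{Pre}(u))<\nu_v\le f_v(\mathrm{Pre}(u)\cup\{u\}).$$
The parent is activated exactly one step before $v$.

Below, $\gamma=(v_0,\dots,v_\ell)$ ranges over sequences of distinct nodes with $0\le\ell\le\tau$, and $|\gamma|=\ell+1$. We call $\gamma$ a *line* if $v_0$ is a seed and each $v_{j-1}$ is the parent of $v_j$. Let $W_x(\gamma)$ be the probability of this event. Each node of $I_\tau$ ends exactly one line. Hence $Z$ is the number of lines, and $\sum_\gamma W_x(\gamma)=F(x)$.

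In the *process scheduled by $\gamma$*, node $v_j$ is activated exactly at time $j$, and the nodes outside $\gamma$ follow the usual rules. Let $P_j$ be the set of nodes that precede $v_{j-1}$ in this process. This set depends only on the variables $(\xi_u,\nu_u)$ with $u\notin\gamma$. It can only shrink when these variables increase or when $x$ decreases.

**Lemma 2.** *Given the variables outside $\gamma$, the probability that $\gamma$ is a line equals $x_{v_0}w_\gamma$, where*
$$w_\gamma=\prod_{j=1}^{\ell}(1-x_{v_j})\,\rho_{v_j}(v_{j-1}\mid P_j).$$
*The factor $w_\gamma$ is nondecreasing in those variables and nonincreasing in $x$.*

*Proof.* We claim that $\gamma$ is a line if and only if $v_0$ is a seed, $v_1,\dots,v_\ell$ are not seeds, and
$$f_{v_j}(P_j)<\nu_{v_j}\le f_{v_j}(P_j\cup\{v_{j-1}\}),\qquad j=1,\dots,\ell.\tag{4}$$
If $\gamma$ is a line, then $v_j$ is activated at time $j$. The true and scheduled processes therefore coincide, and (4) holds.

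Conversely, assume these conditions. The two processes agree at time 0. Suppose that they agree through time $t$. For $j>t+1$ we have $I_t\subseteq P_j$, so $v_j$ remains inactive at time $t+1$. For $j=t+1$ we have $I_t\supseteq P_j\cup\{v_{j-1}\}$, so $v_j$ is activated. All other nodes follow the same rule in both processes. Hence the processes coincide, and (4) says that $\gamma$ is a line.

Integrating over the variables on $\gamma$ gives the formula. The monotonicity follows from the submodularity of the $f_v$. ∎

**Lemma 3.** *For every $x$ and every nondecreasing $g\ge0$,*
$$F(x)\le\lambda(k+\|x\|),\tag{5}$$
$$\mathbb E_x[Z\,g(Z)]\le\sum_\gamma W_x(\gamma)\,\mathbb E_{x\vee\mathbf 1_\gamma}\,g(Z).\tag{6}$$

*Proof.* Take a deterministic seed set $X$ with $|X|\ge k$. Let $c_v$ be the expected number of lines that start at $v\in X$, so that $\sigma(X)=\sum_{v\in X}c_v$. By Lemma 2, removing other seeds does not decrease the probability of any line that starts at $v$. Keeping the $k$ seeds with the largest $c_v$ shows that $\mathrm{OPT}\ge k\sigma(X)/|X|$. Thus $\sigma(X)\le\lambda\max\{k,|X|\}$ for every $X$. Averaging over the random seed set gives (5).

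For (6), fix $\gamma$. Let $Z'$ be the spread when all of $\gamma$ is seeded at time 0 and the other variables are unchanged. Then $Z\le Z'$, and $Z'$ is a nonincreasing function of the variables outside $\gamma$ alone. Lemma 2 and the Harris inequality give
$$\mathbb E_x[\mathbf 1\{\gamma\text{ is a line}\}\,g(Z)]\le\mathbb E[x_{v_0}w_\gamma\,g(Z')]\le W_x(\gamma)\,\mathbb E\,g(Z').$$
Now sum over $\gamma$. ∎

### 3.2 Random seeds that shorten the lines

**Lemma 4.** *Let $L\ge1$, and suppose that $\alpha_v(x)\le Lx_v$ for all $v$. Then, for every integer $\ell\ge0$,*
$$\sum_{|\gamma|>\ell}W_x(\gamma)\le(1-1/L)^\ell F(x).$$

*Proof.* Let $m_\ell$ denote the left-hand side. It is the expected number of nodes activated at times $\ell,\dots,\tau$. For $\gamma=(v_0,\dots,v_\ell)$, let $E_\gamma$ be the event that $v_0\in I_\tau$ and each $v_{j-1}$ is the parent of $v_j$. Here $v_0$ need not be a seed. Following $\ell$ parent links back from each counted node gives
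$$m_\ell\le\sum_{|\gamma|=\ell+1}\mathbb P_x(E_\gamma).$$

Define a *delayed process* as follows. Node $v_0$ and the nodes outside $\gamma$ follow the usual rules, and $v_j$ is activated exactly $j$ steps after $v_0$. Let $s\le\infty$ be the activation time of $v_0$. This process does not use the variables of $v_1,\dots,v_\ell$. On $E_\gamma$ it coincides with the true process.

Suppose that $s<\infty$. By induction on $t$, the delayed active set at time $s+t$ contains the scheduled active set at time $t$. Hence the set of predecessors of $v_{j-1}$ in the delayed process contains $P_j$. Condition on all variables except those of $v_1,\dots,v_\ell$. The event $E_\gamma$ requires each of these nodes to be a non-seed, with its threshold in a prescribed interval. By submodularity, the interval for $v_j$ has length at most $\rho_{v_j}(v_{j-1}\mid P_j)$. Therefore
$$\mathbb P_x(E_\gamma)\le\mathbb E[\mathbf 1\{s\le\tau\}\,w_\gamma].$$

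The event $s\le\tau$ says that $v_0$ is activated by time $\tau$ when $v_1,\dots,v_\ell$ are held inactive. Its indicator is nonincreasing in the variables, and its probability is at most $\alpha_{v_0}(x)$. By the Harris inequality,
$$\mathbb P_x(E_\gamma)\le\alpha_{v_0}(x)\,\mathbb Ew_\gamma\le L\,W_x(\gamma).$$
It follows that $m_\ell\le L(m_\ell-m_{\ell+1})$. Iterating from $m_0=F(x)$ proves the lemma. ∎

**Proposition 1.** *For $|X|\le k$ and every integer $q\ge1$,*
$$\mathbb E\,\sigma_\omega(X)^{q+1}\le4\,\mathrm{OPT}\,\big[\lambda\,(4k+10q\min\{\tau,\lambda\})\big]^q.$$

*Proof.* For an arbitrary set $Y\subseteq V$, iterate the map
$$x\mapsto\mathbf 1_Y\vee\frac{\alpha(x)}{2\lambda},$$
starting from $\mathbf 1_Y$. The map is continuous and nondecreasing on $[0,1]^V$. The iterates therefore increase to a fixed point $x(Y)$, which is nondecreasing in $Y$. By (5), $\|x(Y)\|\le|Y|+(k+\|x(Y)\|)/2$. Applying (5) again gives
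$$F(x(Y))\le2\lambda(k+|Y|).\tag{7}$$

For nonempty $Y$, draw $\gamma$ with probability $W_{x(Y)}(\gamma)/F(x(Y))$. Lemma 4 applies with $L=2\lambda$. Thus $|\gamma|$ is stochastically dominated by $1+2\lambda E$, where $E$ is exponential with mean one. It is also at most $\tau+1$.

Let $G_1,G_2,\dots$ be independent copies of either one of these two dominating variables, and put
$$\varphi_p(j)=\mathbb E\prod_{i=0}^{p-1}2\lambda\,(k+j+G_1+\dots+G_i),\qquad\varphi_0=1.$$
We claim that $\mathbb E_{x(Y)}Z^p\le\varphi_p(|Y|)$ for every $Y$. Indeed, $x(Y)\vee\mathbf 1_\gamma\le x(Y\cup\gamma)$, and $\varphi_{p-1}$ is nondecreasing. So (6), (7) and induction on $p$ give
$$\mathbb E_{x(Y)}Z^p\le2\lambda(k+|Y|)\,\mathbb E\,\varphi_{p-1}(|Y|+G_1)=\varphi_p(|Y|).$$
Since $x(X)\ge\mathbf 1_X$, we obtain
$$\mathbb E\,\sigma_\omega(X)^{q+1}\le4\,\mathrm{OPT}\,(2\lambda)^q\,\mathbb E(2k+G_1+\dots+G_q)^q.$$

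If $G_i=\tau+1$, the last expectation is at most $(2k+2q\tau)^q$. For the other choice, a sum of $q$ independent exponentials has $q$th moment $q(q+1)\cdots(2q-1)\le(2q)^q$. Minkowski's inequality then bounds the expectation by $(2k+q+4q\lambda)^q\le(2k+5q\lambda)^q$. ∎

*Proof of Theorem 1 for $d=\min\{\tau,\lambda,n/\lambda\}$.* If $d=\min\{\tau,\lambda\}$, then (3) follows from Proposition 1, because $q^q\le e^qq!$ and $10e<30$. If $d=n/\lambda$, then $n\le B$, and (3) follows from $\mathbb E\,\sigma_\omega(X)^p\le n^{p-1}\mathrm{OPT}$. ∎

## 4 Exploiting Independence in the Live-Arc Graph

Under independent cascade, all arc probabilities can be raised slightly with little effect on a short backward search. We use this freedom to obtain the exponent $1/3$.

**Proposition 2.** *Under independent cascade, for $|X|\le k$, $0<h\le n$ and $t\ge0$,*
$$\mathbb P\Big(\sigma_\omega(X)>e^2\lambda(2k+h)+t\,e\lambda\sqrt{n/h}\,\ln(en/h)\Big)\le e^{-t}.$$

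### 4.1 Backward searches and boosted arcs

We retain the random seeds. An outcome is now a vector of independent bits, with one seed bit per node and one live bit per arc.

To *boost* an arc by $b\ge0$ is to change its probability from $\pi$ to $q=1-(1-\pi)^{e^b}$. Arcs of probability one remain live, and we omit them from all sums over bits. For the other arcs, $dq/db=-(1-q)\ln(1-q)$. With $y=-\ln(1-q)$, the inequalities $q\le y\le2\sinh(y/2)$ give
$$q(1-q)\le\frac{dq}{db}\le q\sqrt{1-q}.\tag{8}$$

The following *backward search* decides whether a node $r$ belongs to $I_\tau$. Run a breadth-first search from $r$ against the arc directions, to depth $\tau$. Query an arc only if its tail is still undiscovered. Whenever a node is discovered, starting with $r$, query its seed bit at once, and stop if it is a seed. The search finds at most one seed, so
$$\mathbb P(r\in I_\tau)=\sum_vx_v\,\mathbb P(\text{the search from }r\text{ discovers }v).\tag{9}$$

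**Lemma 5.** *Suppose that $x_v\ge x_0>0$ for all $v$, and that every arc is boosted by at most $\sqrt{x_0}$. Then the expected spread is at most $e\lambda(k+\|x\|)$.*

*Proof.* Multiply all boosts by $s\in[0,1]$. Let $P(s)$ be the probability that $r\in I_\tau$, and let primes denote derivatives in $s$. Differentiating the probability of each successful run of the search gives
$$P'(s)=\mathbb E[\mathbf 1\{r\in I_\tau\}M],\qquad M=\sum_{a\text{ queried}}\frac{q_a'\,(\omega_a-q_a)}{q_a(1-q_a)},$$
where $\omega_a$ is the live bit of arc $a$. In the order of the queries, the summands are martingale differences. By (8),
$$\mathbb EM^2=\mathbb E\sum_{a\text{ queried}}\frac{(q_a')^2}{q_a(1-q_a)}\le x_0\,\mathbb E\sum_{a\text{ queried}}q_a.$$
Every live queried arc discovers a new node. So the right-hand side is at most $x_0$ times the expected number of discovered nodes, which is at most $P(s)$ by (9).

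The Cauchy–Schwarz inequality now gives $P'\le P$, and hence $P(1)\le eP(0)$. Sum over $r$ and apply (5). ∎

We also need the two-function decision tree inequality. We include its proof in the form that we use.

**Lemma 6** (cf. O'Donnell et al., 2005)**.** *Let $\omega$ consist of independent bits with means $q_i$. Let $\phi(\omega)\in\{0,1\}$ be computed by a decision tree that queries bit $i$ with probability $\mu_i$. For every nondecreasing $g$,*
$$\mathrm{Cov}(\phi,g)\le\sum_i\mu_i\,q_i(1-q_i)\,\frac{\partial\,\mathbb Eg}{\partial q_i}.$$

*Proof.* Let the tree query $i_1,\dots,i_T$ on input $\omega$, and let $\tilde\omega$ be an independent copy of $\omega$. Let $\omega^t$ agree with $\omega$ on $i_{t+1},\dots,i_T$ and with $\tilde\omega$ elsewhere. Then $\omega^0$ has the law of $\omega$, $\phi(\omega^0)=\phi(\omega)$, and $\omega^T=\tilde\omega$. Hence
$$\mathrm{Cov}(\phi,g)=\mathbb E\big[\phi(\omega)\big(g(\omega^0)-g(\omega^T)\big)\big]\le\mathbb E\sum_{t=1}^T\big(g(\omega^{t-1})-g(\omega^t)\big)^+.$$
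Condition on the first $t-1$ answers, and suppose that they lead to the query $i_t=i$. Then $\omega^{t-1}$ still has the product law, and $\omega^t$ is obtained from it by resampling bit $i$. The conditional mean of term $t$ is therefore $q_i(1-q_i)\,\partial\mathbb Eg/\partial q_i$. ∎

### 4.2 Trading fluctuations for seeds

We lower the exponent of the moment generating function to zero. To compensate, we raise the seed and arc probabilities at nodes that backward searches discover often.

*Proof of Proposition 2.* Put
$$x_0=h/n,\qquad\eta=\frac{\sqrt{x_0}}{\ln(e/x_0)}\le1,\qquad\theta=\frac{\eta}{e\lambda}.$$
With each $x\in[x_0,1]^V$, associate the model that has seed probabilities $x$ and in which every arc into $v$ is boosted by
$$b_v=\eta\ln(x_v/x_0)\in[0,\sqrt{x_0}].$$
In this model, let $\bar F(x)$ be the expected spread, and let $R_v(x)$ be the expected number of nodes $r$ whose search discovers $v$. By (9) and Lemma 5,
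$$\sum_vx_vR_v(x)=\bar F(x)\le e\lambda(k+\|x\|).\tag{10}$$

Let $x(s)$, $0\le s\le\theta$, solve
$$\dot x_v=\eta^{-1}R_v(x)\,x_v(1-x_v),$$
with $x_v(0)=1$ on $X$ and $x_v(0)=x_0$ elsewhere. The right-hand side is smooth and nonnegative, and it vanishes at $x_v=1$. So the solution exists and stays in $[x_0,1]^V$. By (10),
$$\frac{d}{ds}(k+\|x\|)\le\frac{\bar F(x)}{\eta}\le\frac{k+\|x\|}{\theta}.$$
Thus $k+\|x(s)\|\le e(2k+h)$, and
$$\bar F(x(s))\le e^2\lambda(2k+h)\qquad(0\le s\le\theta).\tag{11}$$

For a bit $i$ with mean $q_i$, let $\bar\mu_i$ be the sum over $r$ of the probability that the search from $r$ queries it. We claim that
$$\dot q_i\ge\bar\mu_i\,q_i(1-q_i).\tag{12}$$
For the seed bit of $v$, we have $\bar\mu_i=R_v$, and (12) holds because $\eta\le1$. An arc into $v$ is queried only after $v$ has been discovered and found not to be a seed. Hence $\bar\mu_i\le R_v(1-x_v)=\dot b_v$, and (12) follows from (8).

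Let $g=e^{(\theta-s)Z}$, and let $\Phi(s)=\mathbb Eg$ in the model associated with $x(s)$. The function $g$ is nondecreasing in the bits. Apply Lemma 6 to each indicator $\mathbf 1\{r\in I_\tau\}$, sum over $r$, and use (12). This gives
$$\mathbb E[Zg]-\bar F(x(s))\,\Phi(s)\le\sum_i\dot q_i\frac{\partial\,\mathbb Eg}{\partial q_i}=\dot\Phi(s)+\mathbb E[Zg].$$
So $\dot\Phi\ge-\bar F\Phi$. Since $\Phi(\theta)=1$, inequality (11) yields
$$\Phi(0)\le\exp\big(\theta\,e^2\lambda(2k+h)\big).$$
At $s=0$ the spread $Z$ stochastically dominates $\sigma_\omega(X)$. Markov's inequality completes the proof. ∎

*Proof of Theorem 1 for independent cascade.* Let $\ell=\ln(en)$. It remains to treat the case $d=n^{1/3}\ell^{4/3}<\sqrt n$, in which $n\ge4$. Put
$$b=e\lambda\ell\sqrt{n/d}=e\lambda d/\ell,\qquad T=e^2\lambda(2k+d)+b\ell .$$
Then $b\le T\le15\lambda(k+d)=B/2$ and $2b/n\le3\,\mathrm{OPT}$.

Let $Z=\sigma_\omega(X)$ and $Y=(Z-T)^+$. Proposition 2 with $h=d$ gives $\mathbb P(Y>tb)\le e^{-t}/n$, so $\mathbb EY^p\le p!\,b^p/n$. Either $Z\le2T$ or $Z\le2Y$. Therefore
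$$\mathbb EZ^p\le(2T)^{p-1}\,\mathbb EZ+p!\,(2b)^p/n\le4\,\mathrm{OPT}\,p!\,B^{p-1},$$
which is (3). ∎

## 5 Lower Bounds

The two terms of Theorem 2 have different causes. A solution can devote one seed to each scenario, or it can choose nodes that were lucky in a few scenarios. In this section, a *star* is a center that activates all its leaves with probability one.

### 5.1 Networks with a hub

**Proposition 3.** *Let $\tau\ge2$ and $12k\ln(10k)<n$. In each of the two models there is a network on $n$ nodes with the following property. For every $N\le k$, with probability at least $0.9$, all optimal solutions $X$ of (1) satisfy*
$$\sigma(X)\le\frac{6k\ln(10k)}{n}\,\mathrm{OPT}<\frac{\mathrm{OPT}}2.$$

*Proof.* Take a star on $w=\lceil n/2\rceil$ nodes, and $m=\lfloor n/2\rfloor$ further nodes, called candidates. Each candidate has one arc, which points to the center. Give it weight $1/m$ under linear threshold and probability $\ln(10k)/m$ under independent cascade.

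With probability at least $0.9$, every scenario has a live arc into the center. Some set of $k$ candidates then reaches the center in every scenario, and has sampled value $w+k$. A set that contains a node of the star has sampled value at most $w+k-1$. So every optimal solution consists of candidates. Its true influence is at most $k+wk\ln(10k)/m\le3k\ln(10k)$, whereas $\mathrm{OPT}\ge w\ge n/2$. ∎

For $2\le N\le k$, the greedy algorithm finds a true optimum of this network from the same sample, with probability $1-O(n^{-1}\log^2n)$. Indeed, unless some candidate's arc is live in every scenario, each candidate has sampled value at most $1+w(1-1/N)<w$. Greedy therefore selects the center and then $k-1$ candidates. Solving (1) exactly thus loses a factor $\Omega(n/(k\log k))$ against greedy.

### 5.2 Critical networks

Sadeh et al. (2020) use a critical binary tree to exhibit large variance. Its size is exponential in its depth, whereas we need critical networks of polynomial size.

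We use three facts about negative association (Joag-Dev and Proschan, 1983):

- The membership indicators of a uniformly random subset of fixed size are negatively associated.
- A union of independent negatively associated families is negatively associated.
- Under negative association, decreasing events on disjoint sets of variables hold jointly with probability at most the product of their probabilities.

**Lemma 7.** *There is a constant $c\in(0,1/5]$ with the following property. For every large integer $D$ there are a linear threshold network on $5D^2$ nodes and an independent cascade network on $D^3$ nodes, each containing a set $Q$ of at least $D^2$ nodes, such that:*

1. *Every node has expected influence at most $D/c$.*
2. *There is an event of probability at least $c$, whose scenarios we call good, on which one can designate a possibly random set of winners in $Q$. Each winner reaches at least $cD^2$ nodes within $D/c$ steps.*
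3. *Given that the scenario is good, the winner indicators on $Q$ are negatively associated, and each has mean at least $c/D$.*

*Proof.* *Linear threshold.* Take $5D$ layers of $D$ nodes each. Every node outside the first layer puts weight $1/D$ on each node of the preceding layer. A node has one descendant in expectation in each later layer, so its influence is at most $5D$.

Any two nodes in the last $D$ layers have the same ancestor in layer $D$ with probability at least $1-(1-1/D)^{3D}\ge1-e^{-3}$. Let $\psi$ be the largest fraction of these $D^2$ nodes that share an ancestor in layer $D$. It is at least the sum of the squares of all such fractions, so $\mathbb E(1-\psi)\le e^{-3}$. Call the scenario good if $\psi>1/2$. This has probability at least $0.9$.

The winners are the majority ancestor in layer $D$ and its own ancestors. Given that the scenario is good, each of the first $D$ layers contains one uniformly distributed winner, independently of the other layers. Let $Q$ be the union of these layers.

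*Independent cascade.* Take the complete directed graph on $m=D^3$ nodes with arc probability $\pi=(1-1/D)/m$, and let $Q$ contain all nodes. The expected number of live paths with $j$ arcs that start at a given node is at most $(1-1/D)^j$. The same holds for paths that end there. In particular, every node has influence at most $D$.

The number of nodes reachable from a fixed node has the same law as the size of its component in the undirected random graph $G(m,\pi)$. For $\pi=m^{-1}-m^{-4/3}$, the size of the largest component divided by $m^{2/3}$ converges in distribution to an almost surely positive variable (Aldous, 1997). Hence, for some constant $c_0\in(0,1)$, that component has at least $2c_0D^2$ nodes with probability at least $1/2$. By symmetry, a fixed node reaches at least $2c_0D^2$ nodes with probability at least $c_0/D$.

Let $K=\ln(2/c_0^2)$. The expected number of nodes that a fixed node reaches only after more than $KD$ steps is at most $De^{-K}$. By Markov's inequality, there are $c_0D^2$ or more such nodes with probability at most $c_0/(2D)$. Let $J$ count the nodes that reach at least $c_0D^2$ nodes within $KD$ steps. We conclude that $\mathbb EJ\ge c_0D^2/2$.

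Let $Y$ count the ordered pairs of nodes, possibly equal, that are joined by a live path. Then $J\le Y/(c_0D^2)$. We claim that $\mathbb EY^2\le3D^8$. Consider paths witnessing two such pairs.

- The expected number of ordered pairs of disjoint live paths is at most $(mD)^2=D^8$.
- If the two paths meet, keep the first path. Of the second, keep only the part up to its first node on the first path and the part from its last such node. The result is a tree made of five possibly trivial directed paths, in one of two patterns, and it determines both pairs. The expected number of these configurations is at most $2mD^5=2D^8$.

Hence $\mathbb EJ^2\le3D^4/c_0^2$. By the Paley–Zygmund inequality, $J\ge c_0D^2/4$ with probability at least $c_0^4/48$. Call such a scenario good, and choose $\lceil c_0D^2/4\rceil$ of the $J$ nodes uniformly as winners. By symmetry, they form a uniformly random subset of $Q$ of that size.

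A sufficiently small $c$ serves both constructions. ∎

**Proposition 4.** *There are constants $\kappa>0$ and $\kappa'\in(0,c]$ with the following property. Let $k\le\kappa'D$, $\tau\ge D/c$ and $N=\lfloor\kappa D\ln D\rfloor$. Form the disjoint union of a network $H$ from Lemma 7, $k$ stars with $\lceil3D/c\rceil$ nodes each, and any number of isolated nodes. With probability tending to one as $D\to\infty$, every optimal solution of (1) has true influence at most $\mathrm{OPT}/3$.*

*Proof.* Put $t=\lceil9N/(c^2D)\rceil$. We show that each of the following holds with probability tending to one.

(a) At least $cN/2$ scenarios are good.

(b) For every set $U$ of at least $cN/4$ good scenarios, some node is a winner in at least $t$ scenarios of $U$.

(c) For every set $S$ of at most $k$ nodes of $H$, fewer than $cN/4$ scenarios satisfy $\sigma_\omega(S)\ge cD^2/2$.

Statement (a) follows from the law of large numbers.

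For (b), condition on which scenarios are good, and fix $U$. For large $D$, we can split $U$ into $t$ blocks of at least $c^3D/40$ scenarios each. A fixed node of $Q$ wins at least once in a given block with probability at least $c_1=1-e^{-c^4/40}$. It therefore wins at least $t$ times with probability at least $c_1^t$. Choose $\kappa$ so that $c_1^t\ge D^{-1/2}$ for large $D$. By negative association, the probability that no node wins $t$ times is at most $\exp(-D^{3/2})$. A union bound over at most $2^N$ sets $U$ proves (b).

For (c), Markov's inequality gives $\mathbb P(\sigma_\omega(S)\ge cD^2/2)\le2\kappa'/c^2$. So (c) fails with probability at most
$$(D^3+1)^k\,2^N\,(2\kappa'/c^2)^{cN/4}.$$
For small $\kappa'$, the first factor is at most $2^N$ and the last is at most $8^{-N}$.

Now assume (a)–(c). Suppose that an optimal solution contains a node outside $H$, and let $S$ be its part in $H$. By (a) and (c), at least $cN/4$ good scenarios have $\sigma_\omega(S)<cD^2/2$. By (b), some node wins in $t$ of them. Adding this node raises the sampled value by at least
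$$\frac tN\cdot\frac{cD^2}{2}\ge\frac{9D}{2c}.$$
Removing the outside node lowers the value by at most $\lceil3D/c\rceil$. The exchange contradicts optimality.

Every optimal solution therefore lies in $H$, and has true influence at most $kD/c$. The $k$ star centers show that $\mathrm{OPT}\ge3kD/c$. ∎

*Proof of Theorem 2.* Proposition 3 gives $N^*>k$. Let $D_0=\min\{\tau,n^{1/2}\}$ for linear threshold and $D_0=\min\{\tau,n^{1/3}\}$ for independent cascade. Put $D=\lfloor cD_0\rfloor$.

If $D$ is below a fixed constant, or if $k>\kappa'D$, then $D_0=O(k)$ and we are done. Otherwise, $H$ and the stars of Proposition 4 have at most $n$ nodes in total. Padding with isolated nodes gives $N^*=\Omega(D_0\log D_0)$. This bound and Theorem 1, with $\varepsilon=1/4$ and $\delta=1/3$, also prove the last assertion. ∎

## 6 Conclusion

We have determined, up to logarithmic factors, when an optimality certificate for the two-stage influence maximization program is also a certificate for the underlying network. Without a deadline, this takes $k+n^{1/2}$ scenarios under linear threshold and $k+n^{1/3}$ under independent cascade. Theorem 1 gives a smaller bound on networks where the optimal influence per seed is either small or large.

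The lower bounds concern the sample average program (1). Methods that take scenarios apart and recombine their arcs can use fewer samples (see Sadeh et al., 2020). The upper bounds rely on the freedom to seed any node, so first-stage constraints that exclude influential nodes need a separate analysis. Closing the remaining logarithmic gaps is another direction for future work.
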